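# Quasi-Polynomial Lower Bounds for Subgroup Identification in Linear Regression, under Exponential LWE and for Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Izzo, Liu and Zou (2023) showed that, in fixed dimension, one can efficiently find an axis-aligned box on which a linear model holds, provided the noise outside the box is larger by a constant factor. We ask whether the cost can be made polynomial in the dimension $d$ and in the inverse of the box's mass $\alpha$. If Learning with Errors (LWE) is exponentially hard, it cannot. Even with uniform features and a noise ratio of $\log d$, doing noticeably better than a random guess takes time $d^{\Omega(\log(1/\alpha)/(\log\log d)^2)}$ for $1/d\le\alpha\le 2^{-(\log\log d)^3}$. For statistical query algorithms we prove the unconditional bound $d^{\Omega(\log(1/\alpha))}$ for $\alpha$ between $1/d$ and a small constant, even when there is no noise inside the box. This exponent is optimal up to a constant factor when $\alpha\le(\log d)^{-24}$, the noise levels are known with ratio at least 2, and the responses are at most of order $1/\alpha$ times the outside noise. The hard instances become easy once either the box or the regression coefficients are revealed.

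## 1 Introduction

A linear model can be a poor description of a population and an excellent description of part of it. Izzo et al. (2023) formalized the search for such a part. In their model, the response is linear with Gaussian noise on an unknown axis-aligned box $R^*$. Elsewhere it is Gaussian with an arbitrary mean and a standard deviation at least $C$ times larger. Their method, DDGroup, fits rough coefficients on a core group of neighboring points, rejects points with large residuals, and grows a box that avoids them. Both its guarantee and its runtime analysis hold $d$ fixed.

Suppose, for example, that a study records thousands of biomarkers, and that the outcome is almost exactly linear among patients who satisfy $k$ threshold conditions. An analyst can find these patients by running a regression for each of roughly $d^k$ candidate rules. A large noise gap suggests that there should be a shortcut, since good coefficients reveal the rule through their residuals and the rule reveals the coefficients through least squares. We show that there may be no efficient way to get this process started.

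### 1.1 Our Contributions

All of our results concern features that are uniform on $[-1,1]^d$.

Assuming exponential hardness of LWE, we prove a quasi-polynomial lower bound against all algorithms, on instances that satisfy every assumption of Izzo et al. with $C=\log d$ (Theorem 4.4). Their guarantee therefore cannot be achieved in time $\mathrm{poly}(d,1/\alpha)$ for any constant $C$.

For statistical query (SQ) algorithms, we prove an unconditional $d^{\Omega(k)}$ bound for rules with $k$ conditions and mass $2^{-k}$, where $k$ lies between a constant and $\log d$ (Theorem 4.6). It holds for every $C$, including $C=\infty$. A low-degree regression algorithm shows that this exponent is of the right order for rare subgroups with responses of bounded scale (Corollary 4.8).

### 1.2 Related Work

The closest lower bound is due to Juba (2017), who showed that conditional linear regression over conjunctions is as hard as learning DNF formulas. That reduction uses an arbitrary feature distribution, has no noise gap, and has a regression coefficient known to be zero. Lower bounds for conjunctions with Massart noise (Chen et al., 2020) likewise involve no unknown regression function. In our setting, known coefficients make the problem easy (Proposition 4.9), so a reduction must produce the correct noise levels while knowing neither the box nor the coefficients. The algorithms of Calderon et al. (2020) and Juba and Liang (2022) enumerate all terms of width $k$, and so pay $d^{\Omega(k)}$.

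SQ lower bounds are known for list-decodable regression (Diakonikolas et al., 2021). Computational barriers have also been studied for contaminated responses (Diakonikolas et al., 2025, 2026) and for heteroskedastic regression (Compton and Schramm, 2026). In those models, no box in feature space singles out the clean points. Here a short rule does so exactly.

LWE (Regev, 2009) has been used to prove hardness of auditing halfspace subgroups (Huang and Juba, 2026) and of learning juntas and decision trees (Vardi, 2026). These are classification problems, with no promise that the response is noisier at every point outside the target. We start from LWE with sparse secrets, whose hardness is due to Gupte et al. (2022), building on Goldwasser et al. (2010) and Micciancio (2018). Lemma 4.1 is a continuous version of their result, and we prove it only for completeness. The new part is the passage from that problem to an exactly specified subgroup model.

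We also borrow several standard devices:

- a rough mean that imitates extra noise (Wang et al., 2008);
- the second-moment method for SQ bounds (Blum et al., 1994);
- removal of the low-degree part of a conjunction (Feldman, 2011);
- comparison of two runs of an estimator to obtain a test (Diakonikolas et al., 2021);
- low-degree approximation (Linial et al., 1993);
- isolation of the narrowest Gaussian component at a high frequency (Jin and Cai, 2007).

## 2 Problem Setup

Let $\mathcal X=[-1,1]^d$, with volume normalized so that $\mathrm{vol}(\mathcal X)=1$. Logarithms are in base 2. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\hat K(r)=\mathbb E_{b\sim K}e^{-2\pi irb}$ for a law $K$ on $\mathbb T$.

An **$(\alpha,C)$-instance** is a law of $(x,y)$ with the following properties.

1. The features $x$ are uniform on $\mathcal X$.
2. On an axis-aligned box $R^*\subseteq\mathcal X$ of volume $\alpha$, we have $y|x\sim\mathcal N(x^\top\beta^*,\sigma^2)$.
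3. Outside $R^*$, $y|x$ is Gaussian with variance at least $\sigma_0^2>0$, where $\sigma\le\sigma_0/C$.

For $C\ge 50$, this is a special case of Assumptions 1–6 of Izzo et al. The value $C=\infty$ means $\sigma=0$. The instance has **scale** $M\ge1$ if $\mathbb E[y^4|x]\le(M\sigma_0)^4$ for all $x$. Algorithms are told $\alpha,\sigma,\sigma_0$ and $M$.

We score an output region, which need not be a box, by
$$\mathrm{gain}(\hat R)=\frac{\mathrm{vol}(\hat R\cap R^*)}{\mathrm{vol}(R^*)}-\mathrm{vol}(\hat R).$$
This is its recall minus the recall of a random set of the same size. Exact recovery has gain $1-\alpha$.

**Computation.** An algorithm of *size* $t$ is a randomized circuit with at most $t$ gates, which reads at most $t$ samples to at most $t$ binary digits. It outputs a region as a circuit that tests membership. We describe reductions over the reals. They use only arithmetic, comparisons, and uniform and Gaussian draws, so polynomial precision implements them with exponentially small error, which we omit.

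An *SQ algorithm* (Kearns, 1998) adaptively chooses functions $\phi:\mathcal X\times\mathbb R\to[-1,1]$. For each one, an oracle returns $\mathbb E\phi(x,y)$ up to an additive tolerance.

**LWE.** In $\mathrm{LWE}(\ell,q,\eta)$, a secret $s$ is drawn uniformly from $\mathbb Z_q^\ell$. A sample is $(u,\langle s,u\rangle/q+e)\in\mathbb Z_q^\ell\times\mathbb T$, with $u$ uniform and $e\sim\mathcal N(0,\eta^2)$. The problem is *$T$-hard* if no algorithm of size $T$ distinguishes such samples from uniform ones with advantage above $1/T$.

## 3 Reduction Framework

Fix integers $k\ge1$ and $m\ge3$, and a number $\theta\in(0,1/2]$. Set
$$N=\lfloor\sqrt d\rfloor,\qquad h=\frac1{16km},\qquad \rho=\theta h,\qquad \sigma_0=\frac{\rho}{\sqrt2}.$$
Our choices will always satisfy $kN(m+1)\le d/2$.

Let $\mathcal J$ consist of $k$ blocks of $N$ indices. Each $j\in\mathcal J$ owns features $x_j=(z_j,w_j)$, namely a *selector* $z_j\in[-1,1]$ and *regressors* $w_j\in[-1,1]^m$. The remaining features, of which there are at least $d/2$, are *spare*. The hidden set $S\subset\mathcal J$ contains one uniformly chosen index from each block.

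The reduction has three phases.

**Phase 1: A hidden sum.** We begin with samples $(a,b)$ of the form
$$a\sim\mathrm{Unif}(\mathbb T^{\mathcal J}),\qquad b=\sum_{j\in S}a_j+e \bmod 1,\qquad e\sim\mathcal N(0,\sigma^2).\tag{1}$$
If $a_j$ is small for every $j\in S$, the sum does not wrap around, and $b$ follows a linear model.

**Phase 2: Features.** We next need additional noise exactly when some $j\in S$ violates its condition. We do not know $S$, so we erase $a_j$ at *every* violating index. Erasures outside $S$ are harmless, and erasures inside $S$ become noise. Let $p=h/4$ and $I=[1-2p,1]$.

> **Algorithm 1: MakeFeatures$(a)$**
>
> Draw the spare features uniformly. Then, independently for each $j\in\mathcal J$:
>
> 1. Represent $a_j$ in $[-1/2,1/2)$. Draw $w_{j,2},\dots,w_{j,m}$ uniformly from $[-1,1]$, and set $w_{j,1}=a_j/h-\sum_{l\ge2}w_{j,l}$.
> 2. If $|w_{j,1}|\le1$, mark $j$ as *kept* with probability $1/8$.
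> 3. If $j$ is kept, draw $z_j$ uniformly from $I$. Otherwise draw $z_j$ uniformly from $[-1,1]\setminus I$, and redraw $w_j$ uniformly from $[-1,1]^m$.

The resulting box is $R_S=\{x:z_j\in I\text{ for all }j\in S\}$, of volume $p^k$. The coefficient vector $\beta_S$ equals $h$ on the regressors owned by $S$, and zero elsewhere.

**Phase 3: A real response.** Draw $\zeta\sim\mathcal N(0,\rho^2)$, and let $y=\mathrm{Lift}(b)$ be the representative of $b$ in $[\zeta-1/2,\zeta+1/2)$. The cut is random because a fixed cut would put a jump in the density of $y$, which wide Gaussians cannot reproduce.

We write $P_0$ for the law of $(x,\mathrm{Lift}(b))$ when $x$ and $b$ are uniform and independent. Under $P_0$, the response is independent of the features.

**A variant for statistical queries.** An SQ bound needs no reduction, which lets us use a larger box. Take $p=1/2$, so that $I=[0,1]$, and let $V=\{j\in S:z_j\notin I\}$. Draw $\gamma_j$ uniformly from $[h,2h]^m$ for each $j\in S$. Let $\beta_{S,\gamma}$ equal $\gamma_j$ on $w_j$ for $j\in S$, and zero elsewhere. With $w_j'$ fresh uniform copies of $w_j$ and $e\sim\mathcal N(0,\sigma^2)$, define
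$$\xi=\sum_{j\in S\setminus V}\gamma_j^\top w_j+\sum_{j\in V}\gamma_j^\top w'_j+e \bmod 1.$$
Let $\kappa(V)$ be the average of $(-1)^{|J\cap V|}$ over all $J\subseteq S$ with $|J|>k/4$. Given a uniform $x$, draw $b$ from
$$K_x=(1-\kappa(V))\,\mathrm{Unif}(\mathbb T)+\kappa(V)\,\mathrm{Law}(\xi\mid x),\tag{2}$$
and apply Phase 3. Although $\kappa$ can be negative, Lemma 4.2 shows that (2) is a probability law for our parameters.

## 4 Theoretical Guarantees

The proofs are in Appendix A. Theorem 4.4 and Corollary 4.5 use the following assumption.

**Assumption 1 (exponential LWE).** Let $q$ be the least prime exceeding $\ell^6$, and let $\eta=\ell^{-5}$. There is a $c_1>0$ such that $\mathrm{LWE}(\ell,q,\eta)$ is $2^{c_1\ell}$-hard for all large $\ell$.

These parameters lie in the range of Regev's quantum reduction from worst-case lattice problems with polynomial approximation factors. We first record that the input to Phase 2 looks uniform.

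**Lemma 4.1.** *There is an absolute constant $c_0$ with the following property. Suppose that $\mathrm{LWE}(\ell,q,\eta)$ is $T$-hard, $\ell\log q\le d$, and $d\le t\le T^{1/c_0}$. Let $\sigma=2\sqrt k\,\eta$. Then an algorithm of size $t$ distinguishes samples from (1), with $S$ random, from uniform samples with advantage at most $(2t+1)/T+\sqrt{q^\ell/N^k}$.*

Both constructions share one property. Consider a law of $(x,b)$ with $x$ uniform and conditional laws $K_x$. Call it a **periodic model** for $(R,\beta,\sigma)$ if $\|\beta\|_1\le1/8$, $\sigma\le\rho$, none of $R,\beta,K_x$ involves the spare features, and:

- for $x\in R$, $K_x$ is $\mathcal N(x^\top\beta,\sigma^2)$ reduced modulo 1;
- for $x\notin R$ and all integers $r\ne0$,
$$|\hat K_x(r)|\le\tfrac h2\min\{1,(2\pi h|r|)^{-m}\}.\tag{3}$$

**Lemma 4.2.** *Let $\sigma\le\rho$. Algorithm 1 turns (1) into a periodic model for $(R_S,\beta_S,\sigma)$. If $k$ exceeds an absolute constant and $m=\lfloor2^{k/8}\rfloor$, then (2) is a periodic model for $(R_S,\beta_{S,\gamma},\sigma)$.*

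The next lemma converts a periodic model into an instance whose conditional laws are exactly Gaussian.

**Lemma 4.3.** *Let $Q$ be the law of $(x,\mathrm{Lift}(b))$ under a periodic model for $(R,\beta,\sigma)$. There is a random instance $P_\omega$ with parameters $(R,\beta,\sigma)$, outside variance exactly $\sigma_0^2$, and scale $2/\sigma_0$, such that for every $n$,*
$$\mathrm{TV}\big(\mathbb E_\omega P_\omega^{\otimes n},\,Q^{\otimes n}\big)\le n\theta^{m-2}+n^22^{-d/2}.$$

Together, these lemmas give our main result.

**Theorem 4.4.** *Under Assumption 1, there is a $c>0$ such that the following holds for all large $d$ and all integers $k$ with $c^{-1}\log\log d\le k\le\log d$. There is a random $(\alpha,\log d)$-instance, whose box has $k$ conditions and volume $\alpha\ge(\log d)^{-4k}$, on which every algorithm of size $t=d^{ck/\log\log d}$ fails in each of three senses.*

1. *It distinguishes the instance from $P_0$ with advantage at most $1/t$.*
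2. *If it outputs a region, then $\mathbb E\,\mathrm{gain}(\hat R)\le d^{-1/5}$.*
3. *If it outputs a nonzero vector, then $\mathbb E\cos^2\angle(\hat\beta,\beta^*)\le d^{-1/5}$.*

Taking $k=\lfloor\log(1/\alpha)/(4\log\log d)\rfloor$ expresses the bound in terms of mass.

**Corollary 4.5.** *Suppose that Assumption 1 holds and $1/d\le\alpha\le2^{-(\log\log d)^3}$. Achieving expected gain above $d^{-1/5}$ on all instances with $C=\log d$ and $\mathrm{vol}(R^*)\in[\alpha,1/2]$ requires size $d^{\Omega(\log(1/\alpha)/(\log\log d)^2)}$. This is superpolynomial throughout the range.*

For SQ algorithms, we can remove the assumption, the $\log\log d$ factors, and the noise inside the box.

**Theorem 4.6.** *There is an absolute constant $k_0$ such that the following holds for all integers $k_0\le k\le\log d$ and all $C\in(1,\infty]$. There are a random $(2^{-k},C)$-instance, whose box has $k$ conditions, and an oracle of tolerance $d^{-k/40}$, such that every SQ algorithm making at most $d^{k/40}$ queries has $\mathbb E\,\mathrm{gain}(\hat R)\le d^{-1/5}$. If $k\ge24\log\log d$, the instance has scale $2^k$.*

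To see that this exponent is of the right order, we compare it with an algorithm that handles boxes with any number of conditions.

**Proposition 4.7.** *Let $C\ge2$ and $0<\varepsilon\le1/2$. On $(\alpha,C)$-instances of scale $M$, an SQ algorithm finds a set $\hat R$ with $\mathrm{vol}(\hat R\triangle R^*)\le\varepsilon\alpha$. Its time, number of queries and inverse tolerance are at most $(dM/(\alpha\varepsilon))^{O(\log(M/(\alpha\varepsilon)))}$.*

**Corollary 4.8.** *Let $d$ be large, $C\in[2,\infty]$, and $\alpha=2^{-k}\in[1/d,(\log d)^{-24}]$. Measure the cost of an SQ algorithm by the larger of its number of queries and its inverse tolerance. On $(\alpha,C)$-instances of scale $1/\alpha$, the least cost of achieving expected gain $1/2$ is $d^{\Theta(\log(1/\alpha))}$.*

Finally, the obstacle is computational, and it arises only when the box and the coefficients are both unknown. Given the box, least squares finds the coefficients. The other two claims are as follows.

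**Proposition 4.9.** *Let $C\ge2$.*

1. *Given $\beta^*$, one can find a box with $\mathrm{vol}(\hat R\triangle R^*)\le\varepsilon\alpha$ in any $(\alpha,C)$-instance, with probability $0.99$, in time $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$.*
2. *On the instances of Theorems 4.4 and 4.6, exhaustive search finds $R^*$ exactly from $O(d/\alpha)$ samples, with probability $1-e^{-\Omega(d)}$.*

## 5 Discussion

A noise gap makes a subgroup easy to recognize, but our lower bounds show that it need not make the subgroup easy to find. Within the framework of Izzo et al., the barrier lies in the initial search for coefficients. Theorem 4.4 rules out even a weakly correlated estimate, while Proposition 4.9 shows that the true coefficients would suffice for the rest.

### 5.1 Limitations & Future Work

The bounds are asymptotic, and their constants are large. They say nothing about subgroups of mass close to $1/2$, and they do not conflict with guarantees in fixed dimension. The LWE bound loses a factor $(\log\log d)^2$ in the exponent, and we prove the noiseless case only for SQ algorithms.

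The outside mean in Lemma 4.3 is irregular, as the model allows. Its only purpose is to make each conditional law a single Gaussian. The proofs also give hardness for $Q$, where the response depends on just $k(m+1)$ features. We do not know whether hardness persists when the outside law must be Gaussian with a simple parametric mean.

## A Omitted Proofs

We write $\varphi_\tau$ for the $\mathcal N(0,\tau^2)$ density and $P\phi$ for $\mathbb E_P\phi$. The function $\mathrm{sinc}(u)=\sin(u)/u$ satisfies $|\mathrm{sinc}(u)|\le\min\{1,1/|u|\}$. Comparison with an integral gives
$$\frac h2\sum_{r\ne0}\min\{1,(2\pi h|r|)^{-2}\}\le h\int_0^\infty\min\{1,(2\pi hu)^{-2}\}\,du=\frac1\pi.\tag{4}$$
In particular, a signed measure of total mass one that satisfies (3) has a density within $1/\pi$ of 1.

### Proof of Lemma 4.1

Draw independent uniform vectors $v_j\in\mathbb Z_q^\ell$ for $j\in\mathcal J$, shared by all samples. We pass through five experiments.

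*Experiment 0.* For each sample, draw $a^0$ uniformly from $\mathbb T^{\mathcal J}$ and $g\sim\mathcal N(0,\eta^2 I)$. Output $a=a^0+g$ and $b=\sum_{j\in S}(a_j^0-g_j)$. Then $a$ is uniform and independent of $g$, and $b=\sum_{j\in S}a_j-2\sum_{j\in S}g_j$. This is (1) with $\sigma^2=4k\eta^2$.

*Experiment 1.* For each sample, draw a fresh uniform $u\in\mathbb Z_q^\ell$ and $f\sim\mathcal N(0,\eta^2I)$, and use $a_j^0=\langle v_j,u\rangle/q+f_j$ instead. For a single sample, the pairs $(v_j,a_j^0)$ are LWE samples with secret $u$, and everything else can be simulated from the $v_j$. Changing the samples one at a time therefore alters the acceptance probability by at most $t/T$. With $s=\sum_{j\in S}v_j$, the output is now
$$a_j=\frac{\langle v_j,u\rangle}q+f_j+g_j,\qquad b=\frac{\langle s,u\rangle}q+e',\qquad e'=\sum_{j\in S}(f_j-g_j).$$
The vectors $f+g$ and $f-g$ are independent. Hence $e'\sim\mathcal N(0,2k\eta^2)$ is independent of $(u,a)$, and the law of the output depends on $S$ only through $s$.

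*Experiment 2.* Replace $s$ by an independent uniform vector. For $S\ne S'$, the difference $\sum_Sv_j-\sum_{S'}v_j$ is uniform, so $S\mapsto\sum_Sv_j$ is a universal hash function. The leftover hash lemma (Håstad et al., 1999) states that a universal hash of a uniform element of a set $A$ into a set $B$ is within total variation $\frac12\sqrt{|B|/|A|}$ of uniform, jointly with the hash function. This step thus costs at most $\sqrt{q^\ell/N^k}$.

*Experiment 3.* Replace every $b$ by a uniform value. In Experiment 2, the pairs $(u,b)$ are LWE samples with secret $s$ and additional independent noise, and $a$ can be generated from $u$. This step costs at most $1/T$.

*Experiment 4.* Each $u$ now occurs only in its own $a$. As in Experiment 1, we can replace every $a$ by a uniform vector at a total cost of $t/T$. The samples are now uniform, and adding the four costs proves the lemma. ∎

### Proof of Lemma 4.2

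*Algorithm 1.* Given $w_{j,2},\dots,w_{j,m}$, the value $w_{j,1}$ from step 1 is uniform on an interval of length $1/h$. This interval contains $[-1,1]$, because $m\le1/(2h)$. Thus $j$ is kept with probability $2h/8=p$. Conditional on being kept, $w_j$ is uniform and $a_j=h\sum_lw_{j,l}$. Since $I$ has relative length $p$, the features are exactly uniform.

The pairs $(a_j,x_j)$ are independent across $j$ and independent of $e$. If $x\in R_S$, all indices in $S$ were kept, so $b=x^\top\beta_S+e$ modulo 1. Also, $\|\beta_S\|_1=1/16$.

Conditional on $j$ not being kept, $a_j$ is independent of $x_j$. Call its conditional law $D$. Since $a_j$ is uniform overall,
$$p\,\mathrm{sinc}(2\pi hr)^m+(1-p)\hat D(r)=0\qquad(r\neq0).$$
If $x\notin R_S$, then given $x$, the value $b$ has an independent summand with law $D$. So $|\hat K_x(r)|\le|\hat D(r)|$, and (3) follows from $p/(1-p)\le h/2$.

*The law (2).* We have $\|\beta_{S,\gamma}\|_1\le2hkm=1/8$. Since $\kappa(\emptyset)=1$, the law on $R_S$ is as required.

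Let $B$ be the number of subsets of $S$ of size at most $k/4$. The entropy bound for binomial sums gives $B\le2^{0.82k}$. For $V\ne\emptyset$, the sum of $(-1)^{|J\cap V|}$ over all $J\subseteq S$ vanishes. Hence, for large $k$,
$$|\kappa(V)|\le\frac B{2^k-B}\le2^{1-0.18k}\le\frac1{32k\,2^{k/8}}\le\frac h2.$$
For $j\in V$, the variable $\xi$ has the independent summand $\gamma_j^\top w_j'$. Its Fourier coefficient is $\prod_l\mathrm{sinc}(2\pi\gamma_{j,l}r)$, and $\gamma_{j,l}\ge h$. This proves (3), and (4) then shows that $K_x$ is nonnegative. ∎

### Proof of Lemma 4.3

We use $\rho^{-2}\ge256m/\theta$ and $e^{-1/\theta}\le\theta$.

*Inside the box.* Write $b=x^\top\beta+e$ modulo 1. Since $|x^\top\beta|\le1/8$, we have $\mathrm{Lift}(b)=x^\top\beta+e$ whenever $|e-\zeta|<3/8$. The variance of $e-\zeta$ is at most $2\rho^2$. So this fails with probability at most
$$2e^{-9/(256\rho^2)}\le2\theta^{9m}\le\theta^{m-2}.$$

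*Outside the box.* Fix $x\notin R$, and define the real periodic function
$$\nu(b)=1+\sum_{0<|r|\le1/(2\pi\rho)}\hat K_x(r)\,e^{2\pi^2\rho^2r^2}e^{2\pi irb}.$$
By (3) and (4), $|\nu-1|\le\sqrt e/\pi<1$, so $\nu$ is a density on $\mathbb T$ bounded by 2. The density $\nu*\varphi_\rho$ is the Fourier series of $K_x$ truncated to $|r|\le1/(2\pi\rho)$. Each omitted frequency has $2\pi h|r|>1/\theta$. By (3) and (4), the omitted coefficients therefore have absolute sum at most $\theta^{m-2}/\pi$. Thus $K_x$ is within total variation $\theta^{m-2}/2$ of $\nu*\varphi_\rho$.

If $b$ has periodic density $f$, then $\mathrm{Lift}(b)$ has density $f(y)\int_{-1/2}^{1/2}\varphi_\rho(y-u)\,du$. For $f=\nu*\varphi_\rho$, multiplying the two Gaussian factors turns this into
$$\int_{-1/2}^{1/2}\int_{\mathbb R}\nu(v)\,\varphi_{\sqrt2\rho}(u-v)\;\varphi_{\sigma_0}\!\Big(y-\frac{u+v}2\Big)\,dv\,du.$$
This is a mixture of Gaussians of variance $\sigma_0^2$. A mean outside $[-1,1]$ requires $|u-v|>1$, so such means have total weight at most
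$$4e^{-1/(4\rho^2)}\le4\theta^{64m}\le\theta^{m-2}/2.$$
Clip the means to $[-1,1]$, and call the resulting mixing law $\Pi_x$. Then the law of $y|x$ under $Q$ is within $\theta^{m-2}$ of $\Pi_x*\varphi_{\sigma_0}$.

*Choosing the mean.* Let $\omega$ assign an independent uniform number in $(0,1)$ to each sign pattern of the spare features. For $x\notin R$, let $\mu_\omega(x)$ be the quantile of $\Pi_x$ at the number assigned to the pattern of $x$. Define $P_\omega$ by $y|x\sim\mathcal N(x^\top\beta,\sigma^2)$ on $R$ and $y|x\sim\mathcal N(\mu_\omega(x),\sigma_0^2)$ elsewhere. All conditional means lie in $[-1,1]$ and $\rho\le1/2$, so $\mathbb E[y^4|x]\le2^4$. This gives the stated scale.

The $n$ feature vectors have distinct patterns except with probability $n^22^{-d/2}$. Given such features, averaging over $\omega$ makes the responses independent, with law $\Pi_x*\varphi_{\sigma_0}$ outside $R$. Each response is then within $\theta^{m-2}$ of its law under $Q$. ∎

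### From testing to recovery

Let $\Theta$ denote the random instance. Suppose that an algorithm's output determines a vector $H$ in a Hilbert space, with $\langle H,H'\rangle\in[0,1]$ for any two outputs. Consider two tests, each of which obtains two outputs and accepts with probability $\langle H,H'\rangle$. The first runs the algorithm on two disjoint batches of data. The second runs it on one batch of data and one batch simulated from $P_0$.

**Lemma A.1.** *If both tests distinguish $\Theta$ from $P_0$ with advantage at most $\delta$, then for any vector $G$ determined by $\Theta$,*
$$\mathbb E\langle H,G\rangle\le\|\mathbb EG\|+\sqrt{3\delta\,\mathbb E\|G\|^2}.$$

*Proof.* Let $F=\mathbb E[H\mid\Theta]$, and let $F_0$ be the mean of $H$ under $P_0$. Under $P_0$, both tests accept with probability $\|F_0\|^2$. Under $\Theta$, they accept with probabilities $\mathbb E\|F\|^2$ and $\mathbb E\langle F,F_0\rangle$. Expanding the square gives $\mathbb E\|F-F_0\|^2\le3\delta$. Now
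$$\mathbb E\langle H,G\rangle=\langle F_0,\mathbb EG\rangle+\mathbb E\langle F-F_0,G\rangle,$$
and the claim follows from $\|F_0\|\le1$ and Cauchy–Schwarz. ∎

For regions, we take $H=\mathbf 1_{\hat R}$ and $G=\mathbf 1_{R_S}/\alpha-1$ in $L^2(\mathcal X)$. Then $\langle H,G\rangle=\mathrm{gain}(\hat R)$ and $\|G\|^2\le1/\alpha$. The tests simply check whether a uniform point lies in both regions. If $S'$ is an independent copy of $S$ and $k\le pN$, then
$$\|\mathbb EG\|^2=\mathbb E\,p^{-|S\cap S'|}-1\le\Big(1+\frac1{pN}\Big)^k-1\le\frac{2k}{pN}.\tag{5}$$

### Proof of Theorem 4.4

We take $c\le1$ and choose
$$\theta=\frac12,\qquad m=\lceil\log^2d\rceil+2,\qquad \ell=\Big\lfloor\frac{k\log d}{60\log\log d}\Big\rfloor,\qquad\sigma=2\sqrt k\,\ell^{-5}.$$
Since $\ell=\Omega(\log d)$ and $k\le\log d$,
$$\frac{\sigma_0}{\sigma}=\frac{\ell^5}{64\sqrt2\,k^{3/2}m}=\Omega(\log^{3/2}d),$$
which exceeds $\log d$ for large $d$. The volume is $\alpha=(64km)^{-k}\ge(\log d)^{-4k}$. Draw $S$, and let $\Theta$ be the instance supplied by Lemmas 4.2 and 4.3.

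We have $q\le2\ell^6$ and $\ell\le\log^2d$, so $\log q\le13\log\log d$. Hence $q^\ell\le d^{13k/60}$. As $N\ge d^{0.48}$, it follows that $\sqrt{q^\ell/N^k}\le d^{-k/8}$. Also, $\theta^{m-2}\le d^{-k}$. The lower bound on $k$ gives $t\ge d$, and Assumption 1 gives $T$-hardness with $T=2^{c_1\ell}\ge t^{c_1/(61c)}$.

Consider an algorithm of size $t$, or either test of Lemma A.1 built from it. Composed with Phases 2 and 3, it has size at most $t'=t^{c_2}$ for an absolute constant $c_2$. These phases send (1) to $Q$, and they send uniform samples to $P_0$. Choose $c$ so small that $T\ge(t')^{c_0}$ and $T\ge t't^3$. By Lemmas 4.1 and 4.3, the advantage in distinguishing $\Theta$ from $P_0$ is at most
$$\frac{2t'+1}T+d^{-k/8}+t'd^{-k}+(t')^22^{-d/2}\le\frac1t$$
for large $d$, because $t'=d^{o(k)}$. This proves part 1.

For part 2, note that $1/\alpha\le2^{4k\log\log d}=t^{o(1)}$. Lemma A.1 and (5) give
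$$\mathbb E\,\mathrm{gain}(\hat R)\le\sqrt{\frac{2k}{pN}}+\sqrt{\frac3{t\alpha}}\le d^{-1/4+o(1)}\le d^{-1/5}.$$

For part 3, take $H=\hat\beta\hat\beta^\top/\|\hat\beta\|^2$ and $G=\beta_S\beta_S^\top/\|\beta_S\|^2$ with the Frobenius inner product. Then $\langle H,G\rangle$ is the squared cosine, $\|G\|=1$, and
$$\|\mathbb EG\|^2=\mathbb E\big(|S\cap S'|/k\big)^2\le1/N.$$
Lemma A.1 gives the bound $N^{-1/2}+\sqrt{3/t}\le d^{-1/5}$. ∎

### Proof of Theorem 4.6

Since $d\ge2^{k_0}$, a large $k_0$ makes both $k$ and $d$ large. Choose
$$m=\lfloor2^{k/8}\rfloor,\qquad\theta=\min\{1/2,\;d^{-k/(m-2)}\},\qquad\sigma=\sigma_0/C.$$
Then $\theta^{m-2}\le d^{-k}$, $\theta\ge1/d$, and $1/\rho\le d^2$. Draw $(S,\gamma)$, let $Q$ be the lift of (2), and let $P=P_\omega$ be given by Lemma 4.3. If $k\ge24\log\log d$, then $m-2\ge k\log d$. In that case $\theta=1/2$, and the scale is $2/\sigma_0=64\sqrt2\,km\le2^k$.

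We claim that every fixed query $\phi$ satisfies
$$\mathbb E_{S,\gamma,\omega}(P\phi-P_0\phi)^2\le d^{-k/10}.\tag{6}$$

*Decomposing the query.* Average $\phi(x,\mathrm{Lift}(b))$ over $\zeta$ and the spare features, and subtract its mean over $b$. Call the result $f(x,b)$. Then $|f|\le2$, and $\|f\|\le1$ in $L^2$ of the uniform measure. For fixed $(S,\gamma)$, equation (2) gives
$$\Delta:=Q\phi-P_0\phi=\mathbb E[\kappa(V)f(x,\xi)].$$
For each $b$, take the Efron–Stein decomposition $f=\sum_{J\subseteq\mathcal J}f_J$, where
$$f_J(\cdot,b)=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\,\mathbb E_x[f(x,b)\mid x_{J'}].$$
The terms are orthogonal, and $|f_J|\le2^{|J|+1}$. Each $f_J$ depends only on $(x_J,b)$, and integrates to zero over $x_j$ for every $j\in J$ and every $b$.

*Terms that vanish.* If $J\not\subseteq S$, then $f_J$ contributes nothing to $\Delta$, as we see by integrating over $x_j$ for some $j\in J\setminus S$.

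Now let $J\subseteq S$ with $|J|\le k/4$. Condition on $x_J$ and on all selectors. Each $j\in S\setminus J$ contributes either $\gamma_j^\top w_j$ or $\gamma_j^\top w_j'$ to $\xi$, and these have the same law. So $\xi$ and $V$ are independent given $x_J$. Moreover, $\mathbb E[\kappa(V)\mid x_J]=0$, because every parity in the definition of $\kappa$ involves a selector outside $J$. These terms also contribute nothing.

We are left with $F_S=\sum_{J\subseteq S,\,|J|>k/4}f_J$, which satisfies $|F_S|\le2\cdot3^k$. Since $|\kappa|\le1$, we have $\Delta^2\le\mathbb E\,F_S(x,\xi)^2$.

*Averaging over the instance.* Fix $S$ and $x$, and let $\gamma$ be random. Suppose that $V\ne\emptyset$, or that $|w_{j,l}|\ge\theta$ for some $j\in S$ and some $l$. Then $\xi$ has an independent summand with density at most $1/\rho$ on $\mathbb T$. When $V\ne\emptyset$, it is $\gamma_{j,1}w'_{j,1}$ for some $j\in V$. Otherwise it is $\gamma_{j,l}w_{j,l}$. Hence $\xi$ has density at most $1/\rho$, even if $\sigma=0$.

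The remaining $x$ have volume at most $\theta^{km}\le d^{-k}$. Therefore
$$\mathbb E_\gamma\Delta^2\le\|F_S\|^2/\rho+4\cdot9^kd^{-k}.$$
Since $\mathbb P(J\subseteq S)\le N^{-|J|}$, orthogonality gives $\mathbb E_S\|F_S\|^2\le N^{-k/4}\le d^{-0.12k}$.

For $n=1$ and $n=2$, the distance in Lemma 4.3 is at most $3d^{-k}$. Applying this to $\phi$ and $\phi\otimes\phi$ gives
$$\mathbb E_\omega(P\phi-Q\phi)^2=\big[\mathbb E_\omega(P\phi)^2-(Q\phi)^2\big]-2Q\phi\,\big[\mathbb E_\omega P\phi-Q\phi\big]\le18d^{-k}.$$
The left side of (6) is thus at most $2d^{2-0.12k}+(8\cdot9^k+36)d^{-k}$. This proves (6) for large $k_0$.

*The oracle.* Let the oracle answer $P_0\phi$ whenever this is within tolerance, and $P\phi$ otherwise. Fix the algorithm's randomness, and consider the queries it makes when all answers come from $P_0$. These queries do not depend on the instance. By (6), Markov's inequality and a union bound, all of those answers are within tolerance except with probability
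$$d^{k/40}\cdot d^{2k/40}\cdot d^{-k/10}=d^{-k/40}.$$
Outside this event, the output equals a region $\hat R_0$ that is independent of the instance. By (5) with $p=1/2$, we have $\mathbb E\,\mathrm{gain}(\hat R_0)\le\sqrt{4k/N}$. Gains lie in $[-1,1]$, so
$$\mathbb E\,\mathrm{gain}(\hat R)\le\sqrt{4k/N}+2d^{-k/40}\le d^{-1/5}.\qquad∎$$

### Proof of Proposition 4.7 and Corollary 4.8

Rescale so that $\sigma_0=1$. Let $\mu(x)=\mathbb E[y|x]$ and $\Gamma(x)=\mathrm{Var}(y|x)-\sigma^2$. Then $|\mu|\le M$, and $\Gamma$ vanishes on $R^*$ and lies in $[3/4,M^2]$ elsewhere. Every half-width of $R^*$ is at least $\alpha$, and $|x^\top\beta^*|\le M$ on $R^*$, so $\|\beta^*\|_1\le M/\alpha$. Set
$$\lambda=\varepsilon\alpha/80,\qquad\delta=\lambda^2\alpha^2/(8M^2).$$

*The objective.* For functions $f,g$ of $x$, define
$$\Psi(f,g)=\mathbb E\big[(yf-g)^2-\sigma^2f^2+\lambda(1-f)^2\big].$$
Let $f^\circ=\lambda/(\lambda+\Gamma)$, which equals 1 on $R^*$ and is at most $1/4$ elsewhere. Completing the square gives
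$$\Psi(f,g)=\Psi^\circ+\mathbb E\big[(\mu f-g)^2+(\lambda+\Gamma)(f-f^\circ)^2\big]\tag{7}$$
for a constant $\Psi^\circ$. If $\Psi(f,g)\le\Psi^\circ+5\lambda^2$, then $\|f-f^\circ\|^2\le5\lambda$. The set $\hat R=\{f\ge1/2\}$ errs only where $|f-f^\circ|\ge1/4$, so $\mathrm{vol}(\hat R\triangle R^*)\le80\lambda=\varepsilon\alpha$. It remains to find such a pair.

*A low-degree solution.* Divide each axis into $n_0$ equal cells, where $n_0$ is the least power of two exceeding $8d/\delta$. Let $L=\lceil\log(4/\delta)\rceil$. Let $\chi_1,\dots,\chi_D$ be the Walsh functions of this grid that involve at most $L$ coordinates. They are orthonormal and $\pm1$-valued, and $D\le(dn_0)^L$.

Round $R^*$ to a grid box $R'$, with $\mathrm{vol}(R'\triangle R^*)\le2d/n_0$. If $R'$ has relative side lengths $p_i$, the squared distance from $\mathbf 1_{R'}$ to the span of the $\chi_i$ is
$$\sum_{|J|>L}\prod_{i\in J}p_i(1-p_i)\prod_{i\notin J}p_i^2\le2^{-L}\prod_i(2p_i-p_i^2)\le2^{-L}.$$
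So the projection $f_1$ of $\mathbf 1_{R^*}$ onto this span satisfies $\|f_1-\mathbf 1_{R^*}\|^2\le4d/n_0+2^{1-L}\le\delta$.

Let $g_1=f_1\,x^\top\beta^*$. The function $\mu f_1-g_1$ vanishes on $R^*$, and is at most $2M|f_1|/\alpha$ in absolute value elsewhere. Splitting $f_1-f^\circ$ at $\mathbf 1_{R^*}$ in (7) gives
$$\Psi(f_1,g_1)-\Psi^\circ\le\frac{4M^2\delta}{\alpha^2}+4M^2\delta+\frac83\lambda^2\le4\lambda^2.$$

*Computing a solution.* Expand $f$ in the $\chi_i$, and expand $g$ in the products of the $\chi_i$ with single features. Collect the coefficients in a vector $v$. Then $\Psi=v^\top Av-2\lambda\mathbb Ef+\lambda$, where $\mathbb Ef$ is a known linear function of $v$, and $A\succeq0$ by (7). The pair $(f_1,g_1)$ has $\|v\|^2\le W:=2M^2/\alpha^2$.

Up to known constants, each entry of $A$ is the expectation of $1$, $y$ or $y^2$ times a function bounded by 1. Truncation at $|y|\le Y$, for $Y\ge1$, changes it by at most $M^4/Y^2$. Queries of tolerance $1/\mathrm{poly}(d,D,M,1/\lambda)$ therefore yield a symmetric $\hat A$ with $\|\hat A-A\|\le\tau:=\lambda^2/(3W)$.

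Minimize the objective with $A$ replaced by $\hat A+2\tau I$, which amounts to solving a linear system. This matrix lies between $A+\tau I$ and $A+3\tau I$. The minimizer thus has
$$\Psi\le\Psi(f_1,g_1)+3\tau W\le\Psi^\circ+5\lambda^2.$$
The bound on $D$ gives the stated cost.

For Corollary 4.8, take $\varepsilon=1/10$ and $M=1/\alpha\le d$. The gain is at least $0.9-1.1\alpha\ge1/2$, and the cost is $d^{O(\log(1/\alpha))}$. Theorem 4.6 supplies the lower bound. ∎

### Proof of Proposition 4.9

*Part 1.* For $\delta\in(0,1)$, choose $\tau$ with $e^{-\tau^2(\sigma_0^2-\sigma^2)/2}=\delta$, and set
$$Z=e^{\tau^2\sigma^2/2}\cos\big(\tau(y-x^\top\beta^*)\big).$$
Then $\mathbb E[Z|x]=1$ on $R^*$, and $|\mathbb E[Z|x]|\le\delta$ elsewhere. Since $C\ge2$, we also have $|Z|\le\delta^{-1/3}$.

Write $x[i]$ for the $i$-th feature. By Hoeffding's inequality, averages of $Z\,\mathbf 1\{x[i]\le u\}$ over $\mathrm{poly}(d,1/\delta)$ samples estimate $\mathrm{vol}(R^*\cap\{x[i]\le u\})$ to within $2\delta$. With probability $0.995$, this holds for all $i$ and all $u$ in a grid of spacing $\delta$.

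As a function of $u$, this volume is zero up to the lower face of $R^*$, and then rises to $\alpha$ with slope at least $\alpha/2$. The first grid point whose estimate exceeds $2\delta$ is therefore within $O(\delta/\alpha)$ of that face. The upper faces are found symmetrically. It suffices to take $\delta$ to be a small constant multiple of $\varepsilon\alpha^2/d$.

*Part 2.* Take $\lceil200d/\alpha\rceil$ samples. For each candidate $S'$, fit least squares to the first $100d$ points in $R_{S'}$. Select the candidate with the smallest residual sum of squares. For a fixed $S'$, each of the following statements fails with probability $e^{-\Omega(d)}$.

- The box $R_{S'}$ contains at least $100d$ points.
- If $S'=S$, the residual sum is distributed as $\sigma^2\chi^2_{99d}$, and is at most $30d\sigma_0^2$.
- If $S'\ne S$, at least $45d$ of the points lie outside $R^*$, since each does so with probability at least $1-p\ge1/2$.
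- In that case, the residual sum is at least $40d\sigma_0^2$. Indeed, discarding the points inside $R^*$ can only lower it. What remains is $\sigma_0^2$ times a noncentral $\chi^2$ variable with at least $44d$ degrees of freedom.

A union bound over the $N^k\le2^{\log^2d}$ candidates shows that $S$ is selected. ∎
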